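# Refutability of Selection Diagrams over Unspecified Finite Domains Is Undecidable, Even without Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for recovering from selection bias take a causal diagram as given, and a critic may propose a rival diagram in which the findings are an artifact of sampling. We ask when data can settle the dispute. A diagram $G$ *can refute* a rival if, for some finite domains of the variables, it generates a distribution that the rival cannot approximate. When the rival has no selection, d-separation decides this. We give a complete polynomial-time criterion for the case in which selection, in either diagram, depends only on one given variable. We then prove that the general problem is undecidable, even when all variables are measured, the rival has one selection node, and $G$ has none. In fact, every recursively enumerable set of integers greater than one is the set of domain sizes of one variable at which some such refutation is possible. Hence no effective graphical criterion or system of graph transformations is complete. With all domains fixed, the problem is decidable.

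## Introduction

Whether a conclusion survives selection bias depends on how the sample was generated. Bareinboim, Tian, and Pearl (2014) represent this process by a causal diagram with a node $S$ that indicates entry into the sample. They show that $P(y\mid\mathbf x)$ is recoverable from the biased data exactly when $\mathbf X$ d-separates $Y$ from $S$. They also stress that every recovery method needs qualitative knowledge of this kind, and that selection is seldom visible in the data. This raises a prior question: when two analysts draw different diagrams, can the data show that one of them is wrong?

For instance, suppose a hospital study records an exposure $X$, a disease $Y$, and a marker $Z$. The investigator believes Fig. 1(a) and regards the sample as representative. A critic proposes Fig. 1(c), in which $X$ and $Z$ are independent in the population and are associated in the sample only because admission depends on the disease. The query $P(z\mid x)$ is recoverable in the first diagram and not in the second.

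> (a) $X\to Y\to Z$
>
> (b) $X\to Y\to Z$ and $X\to Z$
>
> (c) $X\to Y\leftarrow Z$ and $Y\to S$
>
> Figure 1: Data generated by (b) can refute (c). Data generated by (a) cannot (Theorem 1).

The critic's diagram implies no conditional independence in the sample. It is nevertheless testable, since some distributions generated by Fig. 1(b) contradict it. Yet no amount of data from Fig. 1(a) will do so. The critic can match such data as closely as she likes by supposing that the disease is rare enough in the population.

One would like to read these answers from the graphs, as one reads recoverability. We show that this is possible when selection depends on one variable, and that no algorithm does it in general.

### Related work and Our contributions

Three lines of work bear on the question. The first compares Bayesian networks without selection. There, one model contains another exactly when its d-separations all hold in the other. Meek (1997) conjectured, and Chickering (2002) proved, that containment is always witnessed by a sequence of edge additions and covered edge reversals. This theorem underlies greedy equivalence search.

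The second studies what selection leaves testable. Its conditional independences are described by ancestral graphs (Richardson and Spirtes 2002), which support discovery (Zhang 2008) and identification (Chen and Mooij 2026). Further constraints were found by Lauritzen (1999) and by Evans and Didelez (2015). Armen and Evans (2018) began a program of characterizing these constraints and representing them graphically. Carey et al. (2025) characterized the equivalence of diagrams with hidden and selection variables under interventions, and gave sufficient rules for equivalence under passive observation. Our question is their *observational dominance*, for fully measured diagrams and with the rival's model replaced by its closure.

The third concerns undecidability. Implication between arbitrary conditional independence statements is undecidable (Kühne and Yashfe 2022; Li 2023). We do not use those results, and in our problem the independences of each diagram are easy to decide. We reduce instead from Hilbert's tenth problem, as Ioannidis and Ramakrishnan (1995) did for query containment. The reduction uses the fact that coding problems can depend on the arithmetic of alphabet sizes, a phenomenon known in network coding (Lehman and Lehman 2005).

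We consider fully measured diagrams whose variables have finite domains of unspecified size, and address three problems:

1. **Outcome-dependent selection:** Selection in either diagram depends only on one given variable. When is refutation possible? Theorem 1 answers with at most $2|\mathbf V|$ d-separation tests.
2. **Arbitrary selection:** The rival's selection node has any set of parents. When is refutation possible? Theorems 2 and 3 show that the answer can encode any recursively enumerable set, so the problem is undecidable.
3. **Complete calculi:** Does the Meek–Chickering theorem have an analogue for refutability under selection? Corollary 2 shows that no effective set of rules is sound and complete.

## Refutability and Reweighting

Each variable in $\mathbf V$ has a finite domain with at least two values. A *selection diagram* $(H,\mathbf A)$ is a directed acyclic graph (DAG) $H$ on $\mathbf V$, together with a childless node $S$ whose parents are $\mathbf A\subseteq\mathbf V$. For given domains, its model $\mathcal M(H,\mathbf A)$ consists of the sample distributions

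$$q(\mathbf v)\propto p(\mathbf v)\,s(\mathbf a),$$

where $p>0$ is compatible with $H$ and $s>0$ is proportional to $P(S=1\mid\mathbf a)$. Its closure $\overline{\mathcal M}(H,\mathbf A)$ also contains every sample distribution obtained by allowing zeros in $p$ and $s$. We write $G$ for the diagram $(G,\emptyset)$.

**Definition 1** (Refutability)**.** *The diagram $(G,\mathbf A_0)$ can refute $(H,\mathbf A)$ on given domains if some $q\in\mathcal M(G,\mathbf A_0)$ lies outside $\overline{\mathcal M}(H,\mathbf A)$. It can refute $(H,\mathbf A)$ if it can do so on some domains.*

The closure is what matters statistically. If $q$ lies outside it, the distance from the empirical distribution to the model gives a test whose two error probabilities tend to zero. If $q$ lies inside it, continuity shows that every test of the rival has power at $q$ no greater than its level, at every sample size.

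Reweighting by a positive function of $\mathbf A$ maps $\overline{\mathcal M}(H,\mathbf A)$ bijectively onto itself. Therefore

$$\text{if }\mathbf A_0\subseteq\mathbf A,\text{ then }(G,\mathbf A_0)\text{ can refute }(H,\mathbf A)\text{ if and only if }G\text{ can}.\tag{1}$$

Our results about $G$ thus also cover two analysts who agree on the parents of $S$.

We need one tool for each direction. The first follows the view of Evans and Didelez (2015) and Armen and Evans (2018) that selection constraints express the existence of a reweighting.

**Lemma 1.** *If $q>0$ lies in $\overline{\mathcal M}(H,\mathbf A)$, then there is a function $w(\mathbf a)\ge0$ such that $qw$ is a distribution compatible with $H$.*

*Proof.* Let $q_n\propto p_ns_n$ converge to $q$. Along a subsequence the conditional probability tables of $p_n$ converge, so $p_n\to p$ with $p$ compatible with $H$. Each $p_n/q_n$ is a function of $\mathbf a$, and so is the limit $w=p/q$. □

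The second tool formalizes the critic's appeal to rare values. Partition $\mathbf V$ into ordered *blocks* $\mathbf C_1,\dots,\mathbf C_k$. Suppose each block is completely connected in $H$, and all members of $\mathbf C_i$ have the same parents $\mathbf\Pi_i$ outside the block, lying in earlier blocks. Compatibility with $H$ then means $p=\prod_ip(\mathbf c_i\mid\boldsymbol\pi_i)$. Singletons in a topological order always form such a partition.

**Lemma 2.** *Let $q>0$ and $\omega(\mathbf a)>0$. For each $i$, let $E_i$ be a nonempty set of values of $\mathbf C_i$, containing all values unless $\mathbf C_i\subseteq\mathbf A$. Put*

$$F_i(\mathbf c_1,\dots,\mathbf c_i)=\sum_{\mathbf c_{i+1}\in E_{i+1}}\cdots\sum_{\mathbf c_k\in E_k}q(\mathbf v)\,\omega(\mathbf a).$$

*If each ratio $F_i/F_{i-1}$ depends only on $\mathbf c_i$ and $\boldsymbol\pi_i$, then $q\in\overline{\mathcal M}(H,\mathbf A)$.*

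*Proof.* The ratio $f_i=F_i/F_{i-1}$ sums to one over $\mathbf c_i\in E_i$. Let $e_i$ be the indicator of $\mathbf c_i\notin E_i$, and define

$$p_\varepsilon(\mathbf c_i\mid\boldsymbol\pi_i)\propto f_i\,\varepsilon^{e_i},\qquad s_\varepsilon=\omega^{-1}\prod_i\varepsilon^{-e_i}.$$

The function $s_\varepsilon$ depends only on $\mathbf a$. All normalizing constants in $p_\varepsilon$ tend to one as $\varepsilon\to0$, so $p_\varepsilon s_\varepsilon\to q/F_0$. □

## Refutability under Outcome-Dependent Selection

Let $\mathbf A=\{Y\}$, as in a case-control study. Fix a topological order of $H$, and write $Pre(V)$ and $Pa(V)$ for the predecessors and the parents of $V$ in $H$. Compatibility with $H$ is equivalent to the statements

$$I_V:\quad\big(V\perp\!\!\!\perp Pre(V)\setminus Pa(V)\mid Pa(V)\big).$$

For $V$ before $Y$, let $I_V^Y$ be $I_V$ with $Y$ added to the conditioning set. We say that $G$ *implies* a statement if the corresponding d-separation holds in $G$.

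**Theorem 1.** *$G$ cannot refute $(H,\{Y\})$ if and only if both of the following hold:*

*(i) $G$ implies $I_V$ for $V=Y$ and for every $V$ after $Y$;*

*(ii) $G$ implies $I_V$ for every $V$ before $Y$, or $G$ implies $I_V^Y$ for every $V$ before $Y$.*

The rival thus has only two general defenses: the sample is unbiased, or one value of $Y$ dominates the population. For Fig. 1(c), the only nontrivial statement is $(Z\perp\!\!\!\perp X)$. Fig. 1(a) implies it given $Y$, while Fig. 1(b) implies neither version.

The proof uses two standard facts. First, almost every binary parameterization of a DAG has only the independences given by d-separation (Meek 1995). Second, a d-connection given $\mathbf Z$ is witnessed by a tree (Geiger and Pearl 1990). The tree consists of an active path and, for each collider on it, a directed path, possibly of length zero, that stops at its first node of $\mathbf Z$. These directed paths avoid one another and the rest of the active path. Any active path with the fewest colliders yields such a tree.

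*Proof.* Suppose (i) and (ii) hold. Under the first alternative in (ii), every $q$ compatible with $G$ is compatible with $H$. Under the second, apply Lemma 2 with singleton blocks, $\omega=1$, and $E_Y=\{y_0\}$. The ratios are $q(v\mid pre)$ after $Y$, $q(y\mid pre)/q(y_0\mid pre)$ at $Y$, and $q(v\mid pre,y_0)$ before $Y$. Each depends only on the variable and its parents.

Conversely, each statement in (i) mentions $Y$, so it is preserved by multiplication by $s(y)$. It therefore holds throughout $\overline{\mathcal M}(H,\{Y\})$, and a failure of (i) gives a refutation.

Suppose (ii) fails. Then $H$ implies statements $(V\perp\!\!\!\perp W\mid\mathbf Z)$ and $(V'\perp\!\!\!\perp W'\mid\mathbf Z')$, neither mentioning $Y$, such that in $G$ the pair $V,W$ is d-connected given $\mathbf Z$ and the pair $V',W'$ is d-connected given $\mathbf Z'\cup\{Y\}$. Let $G_1$ retain only the edges of a tree witnessing the first connection. We construct a $q$ for which the function $w$ of Lemma 1 cannot exist.

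*Case 1: $Y$ is a non-collider on the active path.* Take disjoint copies of $G_1$ and $G$, indexed 1 and 2, and identify their nodes $Y$. Choose a positive binary distribution on this DAG with no independences beyond d-separation. We also require $V_2'$ and $W_2'$ to be dependent given $\mathbf Z_1',\mathbf Z_2'$ at *each* value of $Y$. By symmetry between the two values, each requirement excludes only a proper algebraic set of parameters. Pairing the two copies of each variable gives a distribution $q$ compatible with $G$.

The variables $V_1,W_1$ are independent given $Y$ and $\mathbf Z=(\mathbf Z_1,\mathbf Z_2)$. Hence, under $p=qw$,

$$\operatorname{Cov}(V_1,W_1\mid\mathbf z)=p(Y{=}0\mid\mathbf z)\,p(Y{=}1\mid\mathbf z)\,\Delta_V(\mathbf z)\,\Delta_W(\mathbf z).$$

Here each $\Delta$ is the difference between the conditional means under $q$ at $Y=1$ and at $Y=0$. The product $\Delta_V\Delta_W$ is nonzero for some $\mathbf z$, because $V_1$ and $W_1$ are dependent given $\mathbf Z$ under $q$. So the first statement forces $w$ to vanish at one value of $Y$, and then the second statement fails.

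*Case 2: otherwise.* Use $G_1$ with values $\pm1$. Roots are uniform, and every other variable equals the product of its parents with probability $3/4$. The table $p(v,w,\mathbf z)$ of $V$ and $W$ is then, up to a positive factor, a product of $2\times2$ matrices along the path.

Edges between non-colliders contribute invertible matrices. A collider $C$ contributes a matrix with determinant $(e(1)^2-e(-1)^2)/2$. Here $e(c)\ge0$ is the probability, given $C=c$, of the observed value $z$ at the end of its directed path, weighted by $w(y)$ if $Y$ lies on that path. If $Y$ does not lie there, $e$ is nonconstant. If it does, $e$ is constant only when $w(y)q(z\mid y)$ is constant in $y$, which cannot hold for both values of $z$. So for some $\mathbf z$ the table is invertible, and the first statement fails. □

## Refutability under Arbitrary Selection

When $S$ has several parents, the rival has a further defense. She can posit a population in which some parents of $S$ almost always hold a copy of others. Whether the copy fits depends on the domain sizes.

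For a set $\mathbf K$ of variables, let $Dom(\mathbf K)$ be its set of joint values, and let $d(\mathbf K)$ be their number.

**Definition 2** (Storage task)**.** *A storage task on a set $\mathbf N$ of variables is a nonempty list of demands $\lambda=(\mathbf K_\lambda,\mathbf L_\lambda)$. Each $\mathbf K_\lambda\subseteq\mathbf N$ is nonempty, and each $\mathbf L_\lambda\subseteq\mathbf N$ is disjoint from the source $\mathbf K=\bigcup_\lambda\mathbf K_\lambda$. The task is solvable on given domains if every $\mathbf k\in Dom(\mathbf K)$ can be extended to a value $c(\mathbf k)\in Dom(\mathbf N)$ so that, for some decoding functions $D_\lambda$,*

$$D_\lambda\big(c(\mathbf k)_{\mathbf L_\lambda}\big)=\mathbf k_\lambda\qquad\text{for all }\mathbf k\text{ and }\lambda,$$

*where $\mathbf k_\lambda$ is the restriction of $\mathbf k$ to $\mathbf K_\lambda$.*

**Theorem 2.** *Given $J\ge2$ storage tasks on $\mathbf N$, one can construct in polynomial time DAGs $G,H$ on a set $\mathbf V\supseteq\mathbf N$, and a set $\mathbf A\subseteq\mathbf V$, with the following property. For every choice of domains of $\mathbf N$, $G$ can refute $(H,\mathbf A)$ on some domains of $\mathbf V\setminus\mathbf N$ if and only if none of the tasks is solvable.*

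We first describe the diagrams. Demands of different tasks are treated as distinct, and $\mathbf K^j$ denotes the source of task $j$. In addition to $\mathbf N$, the graph $G$ has the following variables, and it has only the following edges.

- *Gates.* There are roots $R_0,\dots,R_J$. Task $j$ has two gates $Z_j,Z_j'$, each with parents $R_{j-1}$ and $R_j$.
- *Probes.* Each gate $Z$ has a child $U_Z$.
- *Demands.* Each demand $\lambda$ has a chain $X_\lambda\to M_\lambda\to T_\lambda$, and every member of $\mathbf K_\lambda$ is also a parent of $T_\lambda$.
- *Buffers.* Let $\mathbf P_j$ consist of $\mathbf K^j$ and the variables $X_\lambda$ of task $j$. For each $V\in\mathbf P_j$ and each gate $Z$ of task $j$, there is a chain $Z\to B_{Z,V}\to V$.

Bold letters collect the variables of each kind. Set

$$\mathbf A=\mathbf T\cup\mathbf Z\cup\mathbf N\cup\mathbf X,\qquad\mathbf O=\mathbf V\setminus\mathbf A=\mathbf R\cup\mathbf U\cup\mathbf B\cup\mathbf M.$$

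The rival graph $H$ has the following blocks, in this order.

| Block | Parents outside the block |
|---|---|
| $\mathbf T$ | none |
| $R_0$ | $\mathbf T$ |
| $R_J$ | $\mathbf T$ |
| $\{R_1,\dots,R_{J-1}\}$ | all earlier variables |
| each probe separately | $\mathbf T\cup\mathbf R$ |
| $\mathbf B\cup\mathbf M$ | all earlier variables |
| each gate separately | $\mathbf T\cup\mathbf O$ |
| $\mathbf N$ | $\mathbf T\cup\mathbf O$ |
| each $X_\lambda$ separately | $\mathbf T\cup\mathbf O\cup\mathbf L_\lambda$ |

The idea is as follows. The rival claims that $R_0$ and $R_J$ are independent given $\mathbf T$ in the population. In $G$ they are joined by a chain of colliders, one link for each task, and conditioning on $\mathbf T$ opens every link. To close link $j$, her weights must cancel the dependence that $T_\lambda$ induces between $X_\lambda$ and $\mathbf K_\lambda$. Her diagram lets these weights couple $X_\lambda$ with $\mathbf L_\lambda$ but not with $\mathbf K_\lambda$. She must therefore store $\mathbf K_\lambda$ in $\mathbf L_\lambda$.

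*Proof.* Every positive $q$ compatible with $G$ has two properties. First, by inspection of the families of $G$:

(∗) For fixed $\mathbf t$ and $\mathbf o$, $q$ is a product of a function of $\mathbf n$, a function of each gate, and a function of each $X_\lambda$.

Second, each buffer and each $M_\lambda$ has exactly one child, so summing them out gives

$$q(\mathbf r,\mathbf u,\mathbf z,\mathbf n,\mathbf x,\mathbf t)=\prod_iq(r_i)\prod_Zq(z\mid\mathbf r)\,q(u_Z\mid z)\prod_{V\in\mathbf N\cup\mathbf X}\kappa_V(v\mid\mathbf z)\prod_\lambda\nu_\lambda(t_\lambda\mid\mathbf k_\lambda,x_\lambda).\tag{2}$$

Here $\kappa_V$ and $\nu_\lambda$ are positive conditional distributions, and $\kappa_V$ involves the gates of task $j$ only if $V\in\mathbf P_j$.

**A solvable task prevents refutation.** Let task $j$ be solved by $c$ and the decoders $D_\lambda$. Let the other domains and the positive distribution $q$ compatible with $G$ be arbitrary. We apply Lemma 2. Restrict each gate of every other task to one value $z^\circ$, and restrict $\mathbf N$ to the image of $c$. Leave all other blocks unrestricted. Define $\omega$ by

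$$\frac1\omega=\prod_{\lambda\text{ in task }j}\nu_\lambda\big(t_\lambda\mid D_\lambda(\mathbf l_\lambda),x_\lambda\big)\prod_{V\in\mathbf N\setminus\mathbf K^j}\kappa_V(v\mid\mathbf z^\circ)\prod_{\lambda\text{ not in task }j}\ \sum_x\kappa_{X_\lambda}(x\mid\mathbf z^\circ)\,\nu_\lambda(t_\lambda\mid\mathbf k_\lambda,x).$$

The functions $\kappa$ appearing here do not involve the gates of task $j$. So $\omega$ is a positive function of $\mathbf t,\mathbf n,\mathbf x$.

By (∗), for fixed $\mathbf t,\mathbf o$ the function $q\omega$ is a product of a function of $\mathbf n$, a function of each gate, and a function of each pair $(x_\lambda,\mathbf l_\lambda)$. This gives the condition of Lemma 2 for the last three rows of the table. The condition is automatic for any block whose parents are all the earlier variables. Only the probes and $R_J$ remain.

Multiply (2) by $\omega$, fix the other gates at $\mathbf z^\circ$, and take the restricted sum over $\mathbf x$ and $\mathbf n$. On the image of $c$ we have $D_\lambda(\mathbf l_\lambda)=\mathbf k_\lambda$. So the last two products in (2), together with $\omega$, sum to

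$$\sum_{Dom(\mathbf P_j)}\ \prod_{V\in\mathbf P_j}\kappa_V(v\mid\mathbf z)=1.$$

Summing also over the gates of task $j$ leaves

$$\prod_iq(r_i)\prod_{Z\text{ not in task }j}q(z^\circ\mid\mathbf r)\,q(u_Z\mid z^\circ)\prod_{Z\text{ in task }j}q(u_Z\mid\mathbf r).$$

This factorizes over the probes given $\mathbf r$, as required. After the probes are summed out, no factor joins $R_{j-1}$ to $R_j$. The result is a function of $r_0,\dots,r_{j-1}$ times a function of $r_j,\dots,r_J$. Summing out $R_1,\dots,R_{J-1}$ gives a function of $r_0$ times a function of $r_J$, which is the condition for $R_J$. Hence $q\in\overline{\mathcal M}(H,\mathbf A)$.

**If no task is solvable, refutation is possible.** Keep the given domains of $\mathbf N$. We construct one positive $q$ and show that, if it lies in $\overline{\mathcal M}(H,\mathbf A)$, then some task is solvable. Below, $\delta>0$ is small enough to make all tables positive.

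Give $X_\lambda,M_\lambda,T_\lambda$ the domain $Dom(\mathbf K_\lambda)$, viewed as a cyclic group. With probability $1-\eta$ let $M_\lambda=X_\lambda$, and otherwise draw it uniformly. With probability $1-\eta$ draw $T_\lambda$ uniformly from the values other than $m_\lambda-\mathbf k_\lambda$, and otherwise draw it uniformly from all values. Then $\nu_\lambda$ takes one value when $x_\lambda=\mathbf k_\lambda+t_\lambda$ and another value otherwise. The ratio $\varepsilon_\lambda$ of the first to the second tends to zero with $\eta$. Choose $\eta>0$ so that

$$\varepsilon_\lambda\,d(\mathbf N)<1\quad\text{for all }\lambda.\tag{3}$$

Give $Z_j$ the domain $Dom(\mathbf P_j)\cup\{\star\}$, and give $Z_j'$ the domain $\{-1,0,1\}$. Each probe and each buffer has the domain of its gate. It copies the gate with probability $1/2$ and is otherwise uniform.

For $V\in\mathbf P_j$ and $\xi\in Dom(\mathbf P_j)$, put $\chi_V(v,\xi)=\mathbb 1[v=\xi_V]-1/d(V)$, and put $\chi_V(v,\star)=0$. For $V\in\mathbf N\cup\mathbf X$, set

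$$q(v\mid\text{parents})=\frac1{d(V)}+\delta\sum_{j:V\in\mathbf P_j}b_{Z_j',V}\ \chi_V(v,b_{Z_j,V}).$$

Each of the two factors in a summand has mean zero when its buffer is uniform. Therefore

$$\kappa_V(v\mid\mathbf z)=\frac1{d(V)}+\frac\delta4\sum_{j:V\in\mathbf P_j}z_j'\ \chi_V(v,z_j).\tag{4}$$

Finally, let $\mathcal I$ be the set of tuples $i=(i_1,\dots,i_J)$ in which $i_j=(Z,\zeta)$ names a gate $Z$ of task $j$ and a value $\zeta$ of that gate. Let each $R_j$ be uniform on $\{\pm1\}^{\mathcal I}$, and write $\rho_j=r_{j-1}r_j$ for the coordinatewise product. For a gate $Z$ of task $j$, set

$$q(z\mid\mathbf r)=\frac1{d(Z)}+\delta\sum_\zeta\ \sum_{i:\,i_j=(Z,\zeta)}\rho_{j,i}\Big(\mathbb 1[z=\zeta]-\frac1{d(Z)}\Big).\tag{5}$$

Suppose $q\in\overline{\mathcal M}(H,\mathbf A)$. By Lemma 1, some $p=qw$ is compatible with $H$. Fix $\mathbf t$ with $p(\mathbf t)>0$. At any one value of $\mathbf O$, divide the factorization of $p$ over $H$ by the factorization (∗). This gives

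$$w=\prod_Z\alpha_Z(z)\cdot\beta(\mathbf n)\prod_\lambda\gamma_\lambda(x_\lambda,\mathbf l_\lambda)$$

with nonnegative factors. By (2),

$$p(\mathbf r,\mathbf u,\mathbf z\mid\mathbf t)\propto\Phi(\mathbf z)\prod_Zq(z\mid\mathbf r)\,q(u_Z\mid z),\qquad\Phi=\Psi\prod_Z\alpha_Z,$$

where

$$\Psi(\mathbf z)=\sum_{\mathbf n,\mathbf x}\beta(\mathbf n)\prod_{V\in\mathbf N\cup\mathbf X}\kappa_V(v\mid\mathbf z)\prod_\lambda\gamma_\lambda\,\nu_\lambda.$$

*Step 1: $\Phi$ is a product.* Under $H$ the probes are mutually independent given $\mathbf t,\mathbf r$. Their conditional law is obtained from that of the gates by applying an invertible matrix in each coordinate. So the conditional law of the gates is also a product. Since $q(z\mid\mathbf r)>0$, we get $\Phi\propto\prod_Z\phi_Z(z)$, where each $\phi_Z\ge0$ is scaled to have average one.

*Step 2: the gates of some task are not reweighted.* By (5), $p(\mathbf r\mid\mathbf t)\propto\prod_jh_j(\rho_j)$, where

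$$h_j(\rho_j)=\prod_{Z\in\{Z_j,Z_j'\}}\Big(1+\delta\sum_\zeta\ \sum_{i:\,i_j=(Z,\zeta)}\rho_{j,i}\,\big(\phi_Z(\zeta)-1\big)\Big).$$

Thus, given $\mathbf t$, the variables $R_0,\rho_1,\dots,\rho_J$ are independent and $R_0$ is uniform. The two factors of $h_j$ use disjoint coordinates, so $\rho_{j,i}$ has mean $\delta(\phi_Z(\zeta)-1)$, where $(Z,\zeta)=i_j$. Since $H$ implies $(R_0\perp\!\!\!\perp R_J\mid\mathbf T)$, every $i\in\mathcal I$ satisfies

$$0=E_p[R_{0,i}R_{J,i}\mid\mathbf t]=\prod_{j=1}^JE_p[\rho_{j,i}\mid\mathbf t].$$

If every task had a gate $Z$ and a value $\zeta$ with $\phi_Z(\zeta)\ne1$, these choices would form a tuple that violates this equation. Hence there is a task $j$ with $\phi_{Z_j}\equiv\phi_{Z_j'}\equiv1$.

*Step 3: the weights cancel the demands of task $j$ exactly.* Fix every other gate at a value where its $\phi$ is positive. Then $\Phi$ is a positive constant in $(z_j,z_j')$. So $\Psi$ is a positive function of $z_j$ times a positive function of $z_j'$. By (4),

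$$\Psi(z_j,0)=\Psi(\star,z_j')=\Psi(\star,0),$$

and therefore $\Psi$ is constant.

From now on, $\lambda$ ranges over the demands of task $j$, and $(\mathbf k,\mathbf x)$ ranges over $Dom(\mathbf P_j)$. For $\xi\in Dom(\mathbf P_j)$,

$$\Psi(\xi,1)=\sum_{\mathbf k,\mathbf x}\ \prod_{V\in\mathbf P_j}\kappa_V(v\mid\xi,1)\cdot\Theta(\mathbf k,\mathbf x)\prod_\lambda\nu_\lambda(t_\lambda\mid\mathbf k_\lambda,x_\lambda),$$

where

$$\Theta(\mathbf k,\mathbf x)=\sum_{\mathbf n\text{ extending }\mathbf k}\beta'(\mathbf n)\prod_\lambda\gamma_\lambda(x_\lambda,\mathbf l_\lambda).\tag{6}$$

The function $\beta'\ge0$ collects $\beta$, the factors $\kappa_V$ for $V\in\mathbf N\setminus\mathbf K^j$, and the sums over the $X$-variables of the other tasks. None of these involves the gates of task $j$.

By (4), $\kappa_V(v\mid\xi,1)$ is a stochastic matrix with rows $\xi_V$ and columns $v$. It equals $(\delta/4)I$ plus a matrix with identical rows. Any vector that it annihilates is therefore constant, and hence zero, so it is invertible. The tensor product of these matrices is invertible and fixes constant vectors. Since $\Psi$ is a positive constant,

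$$\Theta(\mathbf k,\mathbf x)\prod_\lambda\nu_\lambda(t_\lambda\mid\mathbf k_\lambda,x_\lambda)\ \text{ is a positive constant}.\tag{7}$$

*Step 4: the weights contain a solution.* For each $\mathbf k$, define $\mathbf x^*$ by $x^*_\lambda=\mathbf k_\lambda+t_\lambda$. Let $c(\mathbf k)$ index a largest term of (6) at $(\mathbf k,\mathbf x^*)$. That term is at least $\Theta(\mathbf k,\mathbf x^*)/d(\mathbf N)>0$.

By (7), changing one coordinate $x^*_\lambda$ to any $x\ne x^*_\lambda$ multiplies $\Theta$ by $\varepsilon_\lambda$. All terms of (6) are nonnegative, so the chosen term becomes at most $\varepsilon_\lambda\Theta(\mathbf k,\mathbf x^*)$. Writing $\mathbf l=c(\mathbf k)_{\mathbf L_\lambda}$ and using (3), we obtain

$$\gamma_\lambda(x,\mathbf l)\le\varepsilon_\lambda\,d(\mathbf N)\,\gamma_\lambda(x^*_\lambda,\mathbf l)<\gamma_\lambda(x^*_\lambda,\mathbf l).$$

Thus $D_\lambda(\mathbf l)=\big(\arg\max_x\gamma_\lambda(x,\mathbf l)\big)-t_\lambda$ returns $\mathbf k_\lambda$ for every $\mathbf k$, and task $j$ is solvable. □

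## Undecidability of Refutability

By Theorem 2, a refutation requires domain sizes at which all the tasks fail at once. We now show that such requirements can express arbitrary polynomial equations. We identify each variable of $\mathbf N$ with its domain size, an integer at least two. Two kinds of task suffice.

*Comparison.* A single demand $(\mathbf K,\mathbf L)$ is unsolvable exactly when

$$d(\mathbf L)<d(\mathbf K).\tag{8}$$

*Rounding.* For distinct variables $a,b,h,k$, consider the task with demands $(\{a\},\{h\})$ and $(\{a,b\},\{h,k\})$. Different values of $a$ must use disjoint sets of values of $h$. Each such set needs at least $\lceil b/k\rceil$ elements to distinguish the values of $b$, and that many suffice. So the task is unsolvable exactly when

$$h/a<\lceil b/k\rceil.\tag{9}$$

Call a relation on integers at least two *expressible* if it is equivalent to a finite system of conditions (8) and (9), with additional existentially quantified variables. Expressible relations are closed under conjunction and existential quantification.

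**Lemma 3.** *The relations $x=y$, $z=xy$, $y=x+1$ and $z=x+y$ are expressible.*

*Proof.* Greek letters will denote quotients of two fresh variables, so they range over all positive rationals. After denominators are cleared, every strict inequality between products imposed below has the form (8), with no variable repeated. Let $m$ and $m'$ be products over disjoint nonempty sets of integer variables.

The system

$$1<\sigma,\qquad m<\beta,\qquad\sigma\beta<\alpha,\qquad\alpha<\lceil\beta\rceil\tag{10}$$

has a solution in $\alpha,\beta$ exactly when $1<\sigma<1+1/m$. Indeed, given a solution, put $\ell=\lceil\beta\rceil-1\ge m$. Then $\ell<\beta$ and $\alpha<\ell+1$, so $\sigma<1+1/\ell\le1+1/m$. Conversely, take $\beta$ slightly above $m$, and take $\alpha$ strictly between $\sigma\beta$ and $m+1$.

Impose (10) on $(\sigma,m)$, and impose a fresh copy of it on $(\sigma',m')$. Then

$$m'\le m\iff\exists\sigma:\ m'<\sigma m,$$

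$$m'\le m+1\iff\exists\sigma,\sigma':\ m'<\sigma\sigma'm.$$

The first equivalence holds because $m<\sigma m<m+1$. In the second, the right side gives $m'-1<m'/\sigma'<\sigma m<m+1$, and so $m'\le m+1$. For its converse, fix any admissible $\sigma'$ and take $\sigma$ close enough to $1+1/m$ that $\sigma\sigma'm>m+1$.

Together with (8), these equivalences express $m'=m$ and $m'=m+1$. This gives equality, multiplication and successor on distinct variables. A repeated variable can be replaced by an equal copy. Addition follows from the identity of Robinson (1949): for $z\ne0$,

$$x+y=z\iff(xz+1)(yz+1)=z^2(xy+1)+1.$$

All intermediate values are at least two. □

We use the Davis–Putnam–Robinson–Matiyasevich theorem in the following form (Matiyasevich 1970; Davis 1973). From a program that enumerates a set $\mathcal E$ of positive integers, one can compute an integer polynomial $P$ such that a positive integer $n$ lies in $\mathcal E$ exactly when $P(n,x_1,\dots,x_k)=0$ has a solution in nonnegative integers.

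**Theorem 3** (Universality)**.** *From a program that enumerates $\mathcal E\subseteq\{2,3,\dots\}$, one can compute a DAG $G$, a selection diagram $(H,\mathbf A)$ on the same variables, and a variable $V_0$, with the following property. For every $n\ge2$, $G$ can refute $(H,\mathbf A)$ on some finite domains in which $V_0$ has $n$ values if and only if $n\in\mathcal E$.*

*Proof.* Replace each $x_i$ in $P$ by $x_i-2$, so that the unknowns range over integers at least two. Move the negative terms to the other side of the equation, and add $n$ to both sides. Each side can now be built from $n,x_1,\dots,x_k$ by sums, products and successors, with all intermediate values at least two.

By Lemma 3, membership in $\mathcal E$ is expressible. This gives a list of storage tasks that can all be made unsolvable, with $n$ as the domain size of a designated variable $V_0$, exactly when $n\in\mathcal E$. Apply Theorem 2. □

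For example, there is a pair of diagrams for which refutation is possible exactly when one particular variable has a prime number of values.

**Corollary 1.** *Deciding whether a DAG $G$ can refute a selection diagram $(H,\mathbf A)$ on some finite domains is equivalent to the halting problem, and hence undecidable. The same holds with $(G,\mathbf A)$ in place of $G$.*

*Proof.* Given a Turing machine, enumerate $\{2\}$ if it halts and nothing otherwise, and apply Theorem 3. In the other direction, refutability on fixed domains is a first-order sentence about real numbers, and so is decidable (Tarski 1951). A search through all domain sizes therefore halts exactly when refutation is possible. The last claim follows from (1). □

**Corollary 2.** *No recursively enumerable system of rules derives exactly the pairs for which $G$ cannot refute $(H,\mathbf A)$ on any finite domains. Moreover, no computable function of $|\mathbf V|$ bounds the domain sizes needed for a refutation.*

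*Proof.* Either one, combined with the search in the proof of Corollary 1, would decide refutability. □

In particular, no effective list of further moves can be added to edge additions and covered edge reversals to give a sound and complete calculus for this problem.

## Conclusions

We studied when data generated by one fully measured diagram can refute a rival that invokes selection, with domains that are finite but otherwise unspecified. Theorem 1 settles the question by d-separation when selection in either diagram depends only on one given variable. Theorem 2 shows that, with several parents of $S$, the rival's ability to explain the data can be equivalent to solving a coding problem. Theorem 3 and its corollaries show that the general question is undecidable and has no complete effective calculus. Thus a single separation test tells whether a diagram licenses the recovery of $P(y\mid\mathbf x)$, while no algorithm tells whether it can be defended against a given rival.

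These results concern the closures of the models, which are what finite samples can distinguish. We do not settle literal set inclusion without closure. It also remains open whether refutability is decidable when the number of parents of $S$ is bounded by a constant greater than one.
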